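# A short proof of the corrected convergence theorem for the Allran–Johnsen penalty algorithm

Claude

*Autonomous unpublished manuscript*

The convergence theorem for the exponential penalty algorithm of Allran and Johnsen is proved from one chain of inequalities, without lemmas. The chain shows both that the minima of the auxiliary functions on the feasible set converge in value to the optimum and that they are eventually unconstrained local minima. The functions are assumed continuous, the objective has bounded feasible sublevel sets, and the optimal value must be approachable through strictly feasible points. The last condition is used tacitly in the original proof. It is shown to be necessary for this conclusion, and the theorem as printed is false without it.

---

Allran and Johnsen (1970) proposed to handle inequality constraints by adding to the objective one exponential term for each constraint. Their main result, Theorem 2 of their paper, is that the minimum values of the resulting functions converge to the constrained optimum. They first construct an interior minimum by means of an auxiliary level set, then show that the minimum values decrease, and finally estimate the limit.

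The proof given here finds the limit first. The same inequalities force the penalty term to zero, and this places the minimum in the interior with no separate construction.

Two ingredients are borrowed. Comparison with a fixed strictly feasible point is the standard argument for barrier methods (Fiacco and McCormick, 1968; Nesterov, 2004), where an infinite barrier keeps the minimum interior. The fact that an exponential penalty is at least 1 on the boundary underlies Lemma 1 of Allran and Johnsen. The simplification lies in making one estimate serve both purposes.

Pedregal (2014) studies the same auxiliary function and derives eventual feasibility of its minima from conditions on the gradients. Related classes of penalties are treated by Murphy (1974) and Evans and Gould (1974). I have not had those two texts at hand for comparison.

The theorem is proved in the second section. The last two sections show why its printed statement must be corrected, and the proof does not depend on them.

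## Description of the problem

The problem is to

$$\text{minimise } f(x),\quad x\in E^N,\qquad\text{subject to } g_i(x)\geqslant 0;\quad i=1,\ldots,m,$$

where $E^N$ is Euclidean space. Choose numbers $T_{in}<0$ such that $T_{in}\to-\infty$ as $n\to\infty$ for each $i$. At stage $n$ the algorithm seeks an unconstrained minimum of

$$F_n(x)=f(x)+\Sigma_n(x),\qquad \Sigma_n(x)=\sum_{i=1}^m\exp[T_{in}\,g_i(x)].$$

Write

$$D=\{x\mid g_i(x)\geqslant0\text{ for all }i\},\qquad P=\{x\mid g_i(x)>0\text{ for all }i\},\qquad f_0=\inf_D f.$$

Allran and Johnsen assert that $\min F_n\to f_0$ under five hypotheses:

1. the interior $D^\circ$ of $D$ is non-empty;
2. $f$ and the $g_i$ are continuously differentiable;
3. $\{x\in D\mid f(x)\leqslant R\}$ is bounded for each $R$;
4. $f_0\geqslant0$;
5. $F_n$ has only one minimum.

Hypothesis 3 is printed with $f(x)\geqslant R$. Together with hypothesis 4, that version makes $D$ bounded, so it is covered by the version above.

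## Convergence of the algorithm

Only two hypotheses are needed.

**(A)** The functions $f$ and $g_i$ are continuous, $D$ is non-empty, and $\{x\in D\mid f(x)\leqslant R\}$ is bounded for each $R$.

**(B)** $\inf_P f=f_0$.

Hypothesis (A) is weaker than hypotheses 1 to 3, and it makes $f_0$ finite. Hypothesis (B) is exactly what the original proof assumes in its opening step. That step takes, for every $\epsilon>0$, a point at which $f<f_0+\epsilon/2$ and every exponential is eventually less than $\epsilon/2m$. In particular, (B) holds if $D$ is the closure of $P$.

**Theorem 1:**

*Assume (A) and (B). Then each $F_n$ attains its least value on $D$. If $x_n$ is any point at which it does so, then*

$$\lim_{n\to\infty}F_n(x_n)=f_0,$$

*and for all large $n$ the point $x_n$ lies in $P$ and is an unconstrained local minimum of $F_n$.*

**Proof:**

Since $F_n\geqslant f$, the sets $\{x\in D\mid F_n(x)\leqslant R\}$ are compact, so $x_n$ exists. For each $y\in P$,

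$$0<\Sigma_n(x_n)\leqslant F_n(x_n)-f_0\leqslant F_n(y)-f_0\;\longrightarrow\;f(y)-f_0,\tag{1}$$

because $f(x_n)\geqslant f_0$, $x_n$ minimises $F_n$ on $D$, and $T_{in}g_i(y)\to-\infty$. By (B) the limit on the right can be made arbitrarily small. Hence $F_n(x_n)\to f_0$ and $\Sigma_n(x_n)\to0$. Once $\Sigma_n(x_n)<1$, every exponent $T_{in}g_i(x_n)$ is negative. Then $x_n$ lies in the open set $P\subset D$, and so is an unconstrained local minimum. ∎

This is the whole proof. It uses no derivatives, no uniqueness, no sign condition on $f_0$, and no monotonicity of the $T_{in}$ or of the minimum values.

The point $x_n^*$ that Allran and Johnsen construct in their Lemma 1 minimises $F_n$ on $D$, so Theorem 1 gives their conclusion $F_n(x_n^*)\to f_0$ directly. Hypothesis 5 serves only to name the point. For large $n$, "the minimum" of $F_n$ is $x_n$ whether it means

- the unique point of least value on $D$, or on $D^\circ$;
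- the unique local minimum in $E^N$, or in $D^\circ$; or
- the unique global minimum on $E^N$, feasible for large $n$ as in their description of the algorithm.

Global minima that are not known to be feasible are treated in the last section. The accompanying results on stationarity and on convergence of the points follow at once.

**Corollary:**

*Assume (A) and (B). If $f$ and the $g_i$ are differentiable, then $\nabla F_n(x_n)=0$ for large $n$. If the problem has a unique solution $x^*$, then $x_n\to x^*$.*

**Proof:**

The first claim holds at any unconstrained local minimum. For the second, $f_0\leqslant f(x_n)\leqslant F_n(x_n)\to f_0$. By (A), the sequence $\{x_n\}$ is bounded and every cluster point is a solution, hence equals $x^*$. ∎

## The case of an inaccessible optimum

Hypothesis (B) excludes no problem for which feasible minima converge in value to $f_0$.

**Theorem 2:**

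*Assume (A). If $F_n(z_n)\to f_0$ for some points $z_n\in D$, then (B) holds.*

**Proof:**

The non-negative quantities $f(z_n)-f_0$ and $\Sigma_n(z_n)$ have a sum that tends to zero. Thus $f(z_n)\to f_0$, and eventually $\Sigma_n(z_n)<1$, which puts $z_n$ in $P$. ∎

Hypothesis (B) does not follow from hypotheses 1 to 5, even when $D$ is compact and $D^\circ=P$. To see this, let $x=(u,v)$, $c=1/20$, $t=100n$ and $T_{in}=-t$, and take

$$f=u+v+c,\qquad g_1=u+c,\quad g_2=v,\quad g_3=uv,\quad g_4=2-u-v.$$

Then $D$ is the triangle with vertices $(0,0)$, $(2,0)$, $(0,2)$, together with the segment from $(-c,0)$ to $(0,0)$. Both $D^\circ$ and $P$ are the open triangle. Hypotheses 1 to 4 hold, with $f_0=0$.

Since $f=g_1+g_2$, we have $F_n\geqslant(g_1+e^{-tg_1})+(g_2+e^{-tg_2})$. This tends to infinity with $|x|$, so $F_n$ has a global minimum. We show that it has no other stationary point.

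Put $W=e^{-tuv}$ and $L=1+te^{t(u+v-2)}$. A stationary point satisfies

$$L=te^{-t(u+c)}+tvW,\tag{2}$$

$$L=te^{-tv}+tuW.\tag{3}$$

Also $L>1$, and $tuvW\leqslant1/e$ because $se^{-s}\leqslant 1/e$ for all real $s$.

(i) If $u>1/2$ or $v>1/2$, then (2) or (3) respectively gives $L\leqslant te^{-t/2}+2/e<1$. Hence $u,v\leqslant1/2$, and $L\leqslant1+te^{-t}<1.1$.

(ii) If $u\leqslant-c$, then (2) gives $L\geqslant t-20/e>1.1$. Hence $u>-c$.

(iii) If $tv\leqslant2$, then $ue^{tv(1-u)}\geqslant-ce^{2.1}>-1/2$, and (3) gives

$$L=te^{-tv}\left[1+ue^{tv(1-u)}\right]>te^{-2}/2>1.1.$$

Hence $tv>2$.

(iv) Now (2) gives $W<L/2<0.55<e^{-1/2}$. Hence $tuv>1/2$.

Every stationary point therefore lies in the open convex set $\{v>0,\ tuv>1/2\}$. There the Hessian of $W$ has positive diagonal and determinant $t^2(2tuv-1)W^2>0$. The other terms of $F_n$ are convex, so $F_n$ is strictly convex on this set and its stationary point is unique.

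That point is the global minimum, and it has $0<u,v\leqslant1/2$, so it lies in $P$. Hypothesis 5 thus holds in every sense listed above. Nevertheless $\min F_n>c=f_0+1/20$ for all $n$.

## The case of global minima

If $F_n$ has several local minima, a global minimum on $E^N$ may be infeasible. For large $n$ this can happen only if the global minima are unbounded.

**Theorem 3:**

*Assume (A) and (B), and let $z_n$ minimise $F_n$ on $E^N$ for all large $n$. Then $z_n\in D$ for all large $n$ if and only if $\{z_n\}$ is bounded. In that case $F_n(z_n)\to f_0$.*

**Proof:**

If the $z_n$ are eventually feasible, they minimise $F_n$ on $D$. Theorem 1 gives $f(z_n)\leqslant F_n(z_n)\to f_0$, and (A) gives boundedness.

Conversely, let $\{z_n\}$ be bounded. Since

$$f(z_n)+\Sigma_n(z_n)\leqslant F_n(x_n)\to f_0,\tag{4}$$

the numbers $\Sigma_n(z_n)$ are bounded. Every cluster point of $\{z_n\}$ is therefore feasible, since a negative $g_i$ there would send one exponential to infinity along a subsequence. Hence $\liminf f(z_n)\geqslant f_0$. Now (4) gives $\Sigma_n(z_n)\to0$, so eventually $z_n\in P$. ∎

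Uniqueness of the global minimum cannot replace boundedness. For $x\in E^1$ put $s=e^x$ and $T_{in}=-n$, and take

$$f=(s-1)^2,\qquad g_1=s^2(s-3),\qquad g_2=4-s.$$

Then $D=[\log3,\log4]$ and $f_0=4$, and hypotheses 1 to 4 and (B) hold. We have $F_n(x)=\varphi(e^x)$, where

$$\varphi(s)=(s-1)^2+\exp[ns^2(3-s)]+\exp[n(s-4)].$$

For $s\geqslant1$ the first two terms sum to at least 2, as one sees separately on $[1,2]$, $[2,3]$ and $[3,\infty)$. So $\varphi(s)>2+e^{-4n}=\varphi(0)$ there. On $[0,1]$ the function $s^2(3-s)$ is convex, so $\varphi$ is strictly convex, and $\varphi'(0)=-2+ne^{-4n}<0$.

Thus $F_n$ has a unique global minimum, with $0<s<1$. For every $n$ it is infeasible and its value is less than $3<f_0$. The local minima supplied by Theorem 1 still converge in value to $f_0$.
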